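\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\FB}{\square}\newcommand{\FD}{\lozenge}
\newcommand{\PB}{\blacksquare}\newcommand{\PD}{\blacklozenge}
\newcommand{\Kt}{\mathit{Kt}}\newcommand{\SKt}{\mathbf{SKt}}
\newcommand{\Ax}{\mathbf{A}}\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\pre}{\mathit{pre}}\newcommand{\post}{\mathit{post}}
\newcommand{\val}[1]{[\![#1]\!]}

\title{On the Trade-off between Proof Length and Alternation of Cuts\\ in Nested Sequent Calculi for Tense Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the number of inferences in derivations with cut in the display-style nested sequent calculi for tense logics. The alternation of a formula is the number of nested blocks of boxes and of diamonds in it. We give valid modal formulae $\theta_k$, of modal depth one and size polynomial in $k$, whose shortest derivations in minimal tense logic with cuts of alternation at most $d$ have length $k^{\Theta(k/d)}$, for every $d$ between a constant and $k$. The lower bound is unconditional and places no limit on the size, Boolean complexity or modal depth of cut formulae. For extensions by a finite set of path axioms, or by one Scott-Lemmon axiom, there is a dichotomy. If the logic proves $\FD\PD\FD p\to\FD p$, then constant alternation gives polynomial length. Otherwise the same trade-off holds. We also show that a superpolynomial lower bound on length for minimal tense logic with unrestricted cuts would imply that PSPACE lacks polynomial-size circuits or that classical extended Frege is not polynomially bounded.
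\end{abstract}

\section{Introduction}

A display calculus can bring any part of a sequent to the top level before applying a rule to it. In Kashima's nested sequent calculus $\SKt$ for tense logic~\cite{Kashima}, this is done by two display postulates, which exchange future-looking and past-looking brackets. Gor\'e, Postniece and Tiu~\cite{GPT}, following Kracht~\cite{Kracht}, extended $\SKt$ with structural rules for path axioms and Scott-Lemmon axioms. They proved cut elimination for these calculi, and showed for path axioms that all structural rules can be replaced by deep inference.

The goal of that work was proof search. No search procedure runs faster than the length of the derivation it finds, and procedures that introduce lemmas produce derivations with cut. We therefore ask how short derivations with cut can be, and which cut formulae make them short.

\paragraph{\em Display postulates and lower bounds.}
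For the modal logic $K$, Hrube\v s~\cite{Hrubes07,Hrubes09} proved an exponential lower bound on the number of lines in Hilbert-style proofs, by extracting monotone circuits from them. His argument uses the fact that a world can inspect its successors, while they cannot inspect it. Converse modalities remove this asymmetry. Je\v r\'abek~\cite{Jerabek} showed that over the symmetric logic $\mathit{KB}$, extended Frege systems simulate the substitution rule, and substitution gives short proofs of formulae like those of Hrube\v s.

The resource that this exploits turns out to be alternation between boxes and diamonds, as in the residuation axiom $p\to\FB\PD p$. With each alternation, worlds that share a successor can agree on about $\log L$ further bits of information, where $L$ is the length of the derivation. Our formulae $\theta_k$ become easy once $\Theta(k\log k)$ bits have been agreed. The main theorem says that, up to a constant factor in the exponent, no derivation does better.

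\paragraph{\em One model for each inference.}
To prove this, we take a supposed short derivation and assign a set of worlds to every formula in it, so that $\theta_k$ fails somewhere. Since $\theta_k$ is valid, no accessibility relation induces these sets. However, each single inference has its own relation that induces the few sets used in that inference. Every sound rule therefore preserves truth under the assignment, which is a contradiction. Display postulates and structural rules need no separate treatment.

\paragraph{\em Summary of results.}
\begin{itemize}
\item The shortest $\SKt$-derivation of $\theta_k$ whose cut formulae have alternation at most $d$ has length $k^{\Theta(k/d)}$, for $d_0\le d\le k$ and a constant $d_0$. Thus polynomial length needs alternation $\Omega(k)$, although $\theta_k$ has modal depth one and does not mention the past.
\item The lower bound holds for every finite schematic calculus that is sound for one of several classes of frames built from bipartite graphs, when the bound on alternation is imposed on all sequents (Theorem~\ref{thm:lower}). This includes Hilbert systems for $\Kt$, $\mathit{KB}$ and $\mathit{KTB}$.
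\item For a finite set of path axioms, or a single Scott-Lemmon axiom, the trade-off holds exactly when $\FD\PD\FD p\to\FD p$ is not a theorem (Theorem~\ref{thm:main}).
\item If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ and classical extended Frege is polynomially bounded, then every theorem of $\Kt$ has a derivation of polynomial length (Theorem~\ref{thm:barrier}).
\end{itemize}
We do not prove a lower bound for unrestricted cuts. For $\theta_k$ there is no superpolynomial one, and the last item shows what proving one for other formulae would entail. All bounds concern the number of inferences, with repeated sequents counted once.

\paragraph{\em Outline of the paper.}
Section~\ref{sec:calc} recalls the calculi. Section~\ref{sec:upper} defines $\theta_k$ and proves the upper bounds. Section~\ref{sec:comb} contains two combinatorial lemmas, which Section~\ref{sec:lower} uses for the lower bound. Section~\ref{sec:ext} treats extensions by axioms and Section~\ref{sec:free} treats unrestricted cuts. Section~\ref{sec:related} discusses related and future work.

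\section{Tense logic and the calculus $\SKt$}\label{sec:calc}

Formulae are in negation normal form. They are built from atoms and negated atoms using $\land$, $\lor$, the future modalities $\FB,\FD$ and the past modalities $\PB,\PD$. We write $\neg A$ for the negation normal form of the negation of $A$, and $A\to B$ for $\neg A\lor B$. In a frame $\langle W,R\rangle$, the white modalities refer to $R$ and the black ones to $R^{-1}$. The logic of all frames is $\Kt$.

A \emph{sequent} is a finite multiset of formulae and of structures $\circ\{\Gamma\}$ and $\bullet\{\Gamma\}$, where $\Gamma$ is a sequent. The comma is read as $\lor$, the bracket $\circ$ as $\FB$, and the bracket $\bullet$ as $\PB$. The rules of $\SKt$ are shown in Figure~\ref{fig:skt}.

\begin{figure}[t]
\[
\frac{}{\Gamma,a,\neg a}\,\mathit{id}\qquad
\frac{\Gamma,A\quad\Delta,\neg A}{\Gamma,\Delta}\,\mathit{cut}\qquad
\frac{\Gamma,A\quad\Gamma,B}{\Gamma,A\land B}\,\land\qquad
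\frac{\Gamma,A,B}{\Gamma,A\lor B}\,\lor
\]
\[
\frac{\Gamma,\Delta,\Delta}{\Gamma,\Delta}\,\mathit{ctr}\qquad
\frac{\Gamma}{\Gamma,\Delta}\,\mathit{wk}\qquad
\frac{\Gamma,\circ\{\Delta\}}{\bullet\{\Gamma\},\Delta}\,\mathit{rf}\qquad
\frac{\Gamma,\bullet\{\Delta\}}{\circ\{\Gamma\},\Delta}\,\mathit{rp}
\]
\[
\frac{\Gamma,\circ\{A\}}{\Gamma,\FB A}\,\FB\qquad
\frac{\Gamma,\bullet\{A\}}{\Gamma,\PB A}\,\PB\qquad
\frac{\Gamma,\circ\{\Delta,A\}}{\Gamma,\circ\{\Delta\},\FD A}\,\FD\qquad
\frac{\Gamma,\bullet\{\Delta,A\}}{\Gamma,\bullet\{\Delta\},\PD A}\,\PD
\]
\caption{The rules of $\SKt$, as given in~\cite{GPT}}\label{fig:skt}
\end{figure}

Let $u,v$ be words over $\{\FD,\PD\}$. Label the forward steps of a walk in a frame by $\FD$ and the backward steps by $\PD$. The axiom $u\,p\to v\,p$ is valid in the frame iff for every walk labelled $u$ there is a walk labelled $v$ with the same start and end. Its structural rule infers $\Gamma,u\{\Delta\}$ from $\Gamma,v\{\Delta\}$, where $u\{\Delta\}$ nests one $\circ$ for each $\FD$ and one $\bullet$ for each $\PD$.

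The axiom is a \emph{path axiom} if $v$ is a single letter. It is a \emph{Scott-Lemmon axiom}, in primitive form, if $u=\PD^h\FD^j$ and $v=\FD^i\PD^l$. For a set $\Ax$ of axioms of either kind, $\SKt\Ax$ is $\SKt$ with the corresponding structural rules. It derives exactly the theorems of $\Kt+\Ax$~\cite[Sections 3, 5 and 6]{GPT}.

A \emph{derivation} is a finite sequence of sequents, each inferred from earlier ones by a rule. Its \emph{length} is the number of sequents. Lower bounds on length therefore apply to derivation trees as well.

\begin{definition}
An \emph{expression} is a formula, a structure or a sequent. A \emph{diamond} is an expression $\FD A$ or $\PD A$. A \emph{box} is an expression $\FB A$, $\PB A$, $\circ\{\Gamma\}$ or $\bullet\{\Gamma\}$. Diamonds and boxes are \emph{modal expressions}. Along a branch of a syntax tree, the modal expressions fall into maximal blocks of diamonds and of boxes. The \emph{alternation} of an expression is the largest number of blocks on a branch.
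\end{definition}

For example, $\FD(a\land\PD\FD b)\lor\FB\PB a$ has alternation $1$, and $\FB\PD a$ has alternation $2$. Negation preserves alternation.

\begin{lemma}\label{lm:cuts}
Suppose that the end formula and the cut formulae of an $\SKt\Ax$-derivation have alternation at most $d$. After unused sequents are removed, every sequent has alternation at most $d+1$.
\end{lemma}
\begin{proof}
Every remaining formula is a subformula of the end formula or of a cut formula. The brackets around it are all boxes, so they add at most one block.
\end{proof}

\section{The formulae $\theta_k$ and their short derivations}\label{sec:upper}

Let $k\ge3$ and $m=k^{21}$. Let $V$ be the disjoint union of $k$ \emph{groups} $V_1,\dots,V_k$, each consisting of $m$ \emph{pigeons}. The \emph{holes} are $1,\dots,k-1$. We use an atom $g$, and an atom $s_{v,h}$ for each pigeon $v$ and hole $h$. Below, $u,v$ range over pairs of pigeons from different groups.

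\begin{definition}
Let
\[
P_v=g\to\bigvee_h s_{v,h},\qquad
P_{uv}=g\to\bigwedge_h\neg(s_{u,h}\land s_{v,h}),
\]
\[
H=\bigwedge_{i}\bigvee_{v\in V_i}\FB P_v\ \land\
\bigwedge_{u,v}(\FB P_u\land\FB P_v\to\FB P_{uv})\ \land\ \FD g .
\]
Then $\theta_k$ is the formula $\neg H$.
\end{definition}

The formula $\theta_k$ is valid. If $H$ held at a world, we could choose from each group a pigeon $v$ with $\FB P_v$. A successor satisfying $g$ would place these $k$ pigeons in distinct holes.

We describe derivations in Hilbert style. A \emph{proof} starts from instances of a fixed finite set of theorems, which includes a Hilbert axiomatisation of $\Kt$, and uses modus ponens and necessitation. Its \emph{size} is the number of distinct subformulae occurring in it.

\begin{lemma}\label{lm:hilbert}
Fix a finite set of theorems of $\Kt+\Ax$. A proof from them of size $s$, whose formulae have alternation at most $d$, yields an $\SKt\Ax$-derivation of length $O(s)$ whose cut formulae have alternation at most $d+O(1)$.
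\end{lemma}
\begin{proof}
First derive $A,\neg A$ for all subformulae $A$, using a constant number of inferences for each. For instance, $\FB A,\FD\neg A$ follows from $A,\neg A$ by $\mathit{wk}$, $\mathit{rp}$, $\FD$ and $\FB$. An instance of a fixed theorem is then derived by substituting into a fixed derivation. Modus ponens takes two cuts against the derivable sequent $A\land\neg B,\neg A,B$. Necessitation takes a weakening, a display postulate and a box rule.
\end{proof}

Say that $D$ is \emph{uniform on} $G$ if the formula
\[
\mathit{Un}(G,D)=\neg\bigl(\PD(G\land D)\land\PD(G\land\neg D)\bigr)
\]
is provable. It states that all predecessors satisfying $G$ agree on $D$. Uniformity passes from $D,D'$ to $\neg D$, $D\land D'$ and $D\lor D'$ by instances of fixed theorems.

\begin{lemma}\label{lm:elect}
Let $G,D_1,\dots,D_n$ have alternation at most $r$ and have $s$ distinct subformulae in total. Let $eb\ge n$. There is a formula $G^*$ with proofs of
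\begin{enumerate}
\item $G^*\to G$,
\item $\mathit{Un}(G^*,D_l)$ for each $l$,
\item $\neg G$, from $\neg G^*$ taken as an extra initial line.
\end{enumerate}
These proofs have size polynomial in $s$, $e$ and $2^b$, and alternation at most $r+e+O(1)$.
\end{lemma}
\begin{proof}
Divide the $D_l$ into $e$ lists of length $b$, allowing repetitions. Let $C_{i,1},\dots,C_{i,2^b}$ be the conjunctions that contain each member of the $i$th list either plain or negated. Put $G_0=G$ and
\[
G_{i,j}=G_{i-1}\land C_{i,j}\land\bigwedge_{j'<j}\FB\PB\neg(G_{i-1}\land C_{i,j'}),
\qquad G_i=\bigvee_jG_{i,j}.
\]
Let $G^*=G_e$. Each value of $i$ adds at most one to the alternation. The implications $G_i\to G_{i-1}$ give (1).

For $j'<j$, the theorem $\PD\FB p\to p$ gives $\PD G_{i,j}\to\PB\neg(G_{i-1}\land C_{i,j'})$. Hence we obtain $\neg(\PD G_{i,j}\land\PD G_{i,j'})$. Let $D_l$ belong to the $i$th list. Then $G^*\land D_l$ implies the disjunction of those $G_{i,j}$ in which that member is plain, and $G^*\land\neg D_l$ implies the disjunction of the others. Distributing $\PD$ over these disjunctions gives (2).

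For (3), suppose that $\neg G_i$ has been proved. We prove $\neg(G_{i-1}\land C_{i,j})$ by induction on $j$. The boxed conjuncts of $G_{i,j}$ follow from the earlier cases by necessitation, so $\neg G_{i,j}$ gives the claim. Since $\bigvee_jC_{i,j}$ has a proof of size polynomial in $s$ and $2^b$, we obtain $\neg G_{i-1}$.
\end{proof}

Number the pigeons of each group $0,\dots,m-1$. Let $F_v$ be the conjunction of $\FB P_v$ and of $\neg\FB P_u$ for all earlier $u$ in the group of $v$. Then $H$ implies that exactly one $F_v$ holds in each group.

\begin{lemma}\label{lm:php}
From $H^*\to H$ and the formulae $\mathit{Un}(H^*,F_v)$, one can prove $\neg H^*$ using $k^{O(1)}$ further subformulae. Their alternation exceeds that of $H^*$ by at most a constant.
\end{lemma}
\begin{proof}
Put $T_v=\PD(H^*\land F_v)$. Distribution of $\PD$ over disjunctions gives $\PD H^*\to\bigvee_{v\in V_i}T_v$. The theorem $\PD\FB p\to p$ gives $T_v\to P_v$. By uniformity, $T_u\land T_v$ implies $\PD(H^*\land F_u\land F_v)$. It therefore implies $\PD\FB P_{uv}$, and hence $P_{uv}$.

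Let $A_{i,h}=\bigvee_{v\in V_i}(T_v\land s_{v,h})$. By the above, $\PD H^*\land g$ implies $\bigvee_hA_{i,h}$ for each $i$, and $\neg(A_{i,h}\land A_{i',h})$ for $i\ne i'$. The pigeonhole principle has classical Frege proofs of polynomial size~\cite{Buss}, so we obtain $\PD H^*\to\neg g$. Residuation gives $H^*\to\FB\neg g$. Since $H^*\to\FD g$, we have $\neg H^*$.
\end{proof}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item There is a constant $d_0$ such that, for $d_0\le d\le k$, the formula $\theta_k$ has an $\SKt$-derivation of length $k^{O(k/d)}$ whose cut formulae have alternation at most $d$.
\item If $\Kt+\Ax$ proves $\FD\PD\FD p\to\FD p$, then $\theta_k$ has an $\SKt\Ax$-derivation of length $k^{O(1)}$ whose cut formulae have alternation $O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For each group and each binary digit position, take the disjunction of those $F_v$ for which the number of $v$ has a $1$ in that position. This gives $n=k\lceil\log_2m\rceil$ formulae $D_l$ of alternation $1$. Under $H$, each $F_v$ is equivalent to a conjunction of some $D_l$ and some $\neg D_l$, by a proof of polynomial size.

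Apply Lemma~\ref{lm:elect} to $H$ with $e=\lfloor d/2\rfloor$ and $b=\lceil n/e\rceil$. Every $F_v$ is then uniform on $H^*$. Lemma~\ref{lm:php} gives $\neg H^*$, and Lemma~\ref{lm:elect}(3) gives $\neg H$. The size is polynomial in $k$ and $2^b$, so it is $k^{O(k/d)}$. After applying Lemma~\ref{lm:hilbert}, the alternation is at most $d/2+O(1)$, which is at most $d$ for $d\ge d_0$.

(2) By contraposition and residuation, the logic proves $\PD\FB p\to\PB\FB p$. So each $\FB P_v$, and hence each $F_v$, is uniform on $H$. Apply Lemma~\ref{lm:php} with $H^*=H$, and then Lemma~\ref{lm:hilbert}.
\end{proof}

\section{Selections, placements and clusters}\label{sec:comb}

A \emph{selection} is a set of pigeons with at most one from each group. There are $N=(m+1)^k$ selections. Let $X$ be the set of selections of size $k$. For a family $\mathcal M$ of selections, we write $\mathcal M[\tau]=\{\sigma\in\mathcal M:\tau\subseteq\sigma\}$.

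A \emph{placement} is a function $y:V\to\{0,\dots,k-1\}$, where the value $0$ means that the pigeon has no hole. Let $Y$ be the set of placements. A placement \emph{accepts} a selection $\tau$ if it is injective and nonzero on $\tau$. We write $\Acc(\tau)$ for the set of such placements. A placement that accepts $\tau$ accepts all its subsets.

Let $\mu$ and $\nu$ be the uniform probability measures on $X$ and $Y$. Put
\[
q=k^7,\qquad \varepsilon=\exp(-k^3/8),\qquad\text{so that } m=q^3.
\]

We use Janson's inequality~\cite{Janson} in the following form. Let $Q$ be a random subset of a finite set whose elements are chosen independently. Let $(B_a)$ be a finite indexed family of nonempty subsets. Put $\lambda=\sum_a\Pr[B_a\subseteq Q]$. Let $\Delta$ be the sum of $\Pr[B_a\cup B_{a'}\subseteq Q]$ over all ordered pairs with $B_a\cap B_{a'}\neq\emptyset$, including $a=a'$. Then the probability that no $B_a$ is contained in $Q$ is at most $\exp(-\lambda^2/(2\Delta))$.

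\begin{lemma}\label{lm:spread}
Let $(\sigma_a)_{a\in J}$ be a nonempty finite family of selections of size less than $k$, all containing $\tau$. Suppose that every selection $\rho\supseteq\tau$ is contained in $\sigma_a$ for at most $2q^{-|\rho\setminus\tau|}|J|$ indices $a$. Then the placements that accept $\tau$ but no $\sigma_a$ have measure at most $\varepsilon$.
\end{lemma}
\begin{proof}
Each $\sigma_a$ misses some group. So there is $J'\subseteq J$ with $|J'|\ge|J|/k^2$ such that the $\sigma_a$, $a\in J'$, miss a common group $V_{i_0}$ and the sets $B_a=\sigma_a\setminus\tau$ have a common size $j$. If $j=0$ there is nothing to prove.

Condition on values of $y$ on $\tau$ for which $y$ accepts $\tau$. There are $k-1-|\tau|$ unused holes, and equally many groups other than $V_{i_0}$ that miss $\tau$. Fix a bijection between these groups and these holes. Let $Q$ consist of the pigeons in these groups that $y$ sends to the hole of their group. Each such pigeon lies in $Q$ independently with probability $1/k$. If $a\in J'$ and $B_a\subseteq Q$, then $y$ accepts $\sigma_a$.

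For the family $(B_a)_{a\in J'}$ we have $\lambda=|J'|k^{-j}$. Classifying pairs by the size $s$ of their intersection gives
\[
\Delta\le|J'|\sum_{s=1}^j\binom js\,2q^{-s}|J|\,k^{s-2j}
\le2k^2\lambda^2\sum_{s\ge1}(k^2/q)^s\le4\lambda^2/k^3 .
\]
Janson's inequality gives the bound $\varepsilon$.
\end{proof}

We measure subsets of $X$ by a weight that also detects small sets concentrated on a common selection.

\begin{definition}
The \emph{weight} of $D\subseteq X$ is $\|D\|=\max_\tau q^{|\tau|}\mu(D[\tau])$, where $\tau$ ranges over selections. For $\beta>0$, a \emph{$\beta$-cluster with core $\tau$} is a set $C\subseteq X[\tau]$ such that $q^{|\tau|}\mu(C)\ge\beta$, and $|C[\rho]|\le q^{-|\rho\setminus\tau|}|C|$ for all selections $\rho\supseteq\tau$.
\end{definition}

Weight is monotone and subadditive, and $\mu(D)\le\|D\|$.

\begin{lemma}\label{lm:weight}
\begin{enumerate}
\item $\|X[\sigma]\|\le q^{-2|\sigma|}$ for every selection $\sigma$.
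\item If $\|D\|\ge\beta$, then $D$ contains a $\beta$-cluster.
\item The core $\tau$ of a $\beta$-cluster satisfies $q^{-2|\tau|}\ge\beta$.
\item If $\|D\|\le\beta/2$, then $D$ contains at most half of any $\beta$-cluster.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\mu(X[\rho])=q^{-3|\rho|}$ for every selection $\rho$. This gives (3). It also gives (1), since $X[\sigma][\tau]$ is empty or equals $X[\sigma\cup\tau]$. For (2), take $D[\tau]$ for a selection $\tau$ attaining the maximum in $\|D\|$. For (4), if $C$ has core $\tau$, then $\mu(C\cap D)\le\mu(D[\tau])\le q^{-|\tau|}\beta/2\le\mu(C)/2$.
\end{proof}

\section{A lower bound for schematic calculi}\label{sec:lower}

We prove the lower bound in a form that covers the extensions of Section~\ref{sec:ext}.

\begin{definition}
A \emph{pattern} is a subset of $\{\mathit{back},\mathit{loop},\mathit{left},\mathit{right},\mathit{hub}\}$. Given a pattern, disjoint nonempty sets $X',Y'$ and a relation $E\subseteq X'\times Y'$, we define a frame $\mathcal F(X',Y',E)$. Its worlds are $X'\cup Y'\cup Z$, where $Z=\{z\}$ if the pattern contains $\mathit{hub}$, and $Z=\emptyset$ otherwise. Its relation is the union of $E$, of $E^{-1}$ if the pattern contains $\mathit{back}$, and of a relation $R_0$. According to the pattern, $R_0$ consists of
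\begin{itemize}
\item the identity relation ($\mathit{loop}$),
\item $X'\times X'$ ($\mathit{left}$) and $Y'\times Y'$ ($\mathit{right}$),
\item all pairs having $z$ as a component ($\mathit{hub}$).
\end{itemize}
\end{definition}

\begin{definition}
A \emph{schematic calculus} is a finite set of rule schemata without side conditions. Their premises and conclusions are sequents written with metavariables for atoms, formulae and sequents, where the first two kinds may occur negated. The calculus is \emph{sound for a pattern} if each rule preserves truth at all worlds, in every frame of that pattern and under every interpretation of the metavariables as sets of worlds. A modal expression is \emph{active} in an inference if its outermost symbol is written in the schema.
\end{definition}

The calculus $\SKt$ is sound for every pattern. In the rule $\mathit{rf}$, the active expressions are $\circ\{\Delta\}$ and $\bullet\{\Gamma\}$. In $\mathit{cut}$ there are none.

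Fix a pattern and a schematic calculus that is sound for it. Let $c\ge1$ bound the number of active expressions in an inference, and put $t=\lfloor(k-1)/(2c+1)\rfloor$. Fix a derivation of length $L$ whose sequents have alternation at most $d$, where $d\ge1$. Call an expression \emph{active} if it is active in one of its inferences. There are at most $S=cL$ active expressions. Until Theorem~\ref{thm:lower}, we assume that $k$ is large and that
\begin{equation}\label{eq:short}
(8S)^d\le q^t .
\end{equation}
Define the thresholds
\[
\beta_i=(8S)^{-i},\qquad\gamma_i=k^{-k}(4SN)^{-i}.
\]
By (\ref{eq:short}) we have $\beta_i\ge q^{-t}$ for $i\le d$. So by Lemma~\ref{lm:weight}(3), cores of $\beta_i$-clusters have size at most $t$. Also $d=O(k\log k)$ and $(4S)^{d+1}\le k^{14k}$. Hence $\log(1/\gamma_{d+1})=O(k^2\log^2k)$, and for large $k$,
\begin{equation}\label{eq:eps}
\varepsilon<\gamma_{d+1}.
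\end{equation}

\subsection{Assigning values to expressions}

Let $X$ and $Y$ be as in Section~\ref{sec:comb}, let $W=X\cup Y\cup Z$, and take $R_0$ on this set. We give every expression $e$ of alternation at most $d$ a value $\val e\subseteq W$. Put
\[
\val g=Y,\qquad\val{s_{v,h}}=\{y\in Y:y(v)=h\},
\]
and give all other atoms the empty value. Negated atoms are interpreted by complement, $\land$ by intersection, and $\lor$ and the comma by union.

Modal expressions of alternation $i$ receive their values in stage $i$, for $i=1,\dots,d$. The stages also produce decreasing sequences $X=X_0\supseteq\dots\supseteq X_d$ and $Y=Y_0\supseteq\dots\supseteq Y_d$. During stage $i$ we keep current sets $X'$ and $Y'$, which start as $X_{i-1}$ and $Y_{i-1}$. We write $W'=X'\cup Y'\cup Z$.

Say that a selection $\sigma$ \emph{blocks} $B\subseteq Y$ if $|\sigma|<k$ and no member of $B$ accepts $\sigma$. For $U\subseteq W$ define
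\begin{align*}
\pre(U)&=\{x\in X:\text{no subset of $x$ blocks }U\cap Y'\},\\
\post(U)&=\{y\in Y:y\text{ accepts a core of a $\beta_i$-cluster contained in }U\cap X'\}.
\end{align*}
These stand in for the preimage and the image under $E$. Next let
\begin{align*}
\langle\FD\rangle U&=\pre(U)\cup\{w:wR_0u\text{ for some }u\in U\cap W'\},\\
\langle\PD\rangle U&=\post(U)\cup\{w:uR_0w\text{ for some }u\in U\cap W'\}.
\end{align*}
If the pattern contains $\mathit{back}$, add $\post(U)$ to the first set and $\pre(U)$ to the second.

Let $e$ be a modal expression of alternation $i$ with body $e'$. Its \emph{argument} is $U_e=\val{e'}$ if $e$ is a diamond, and $U_e=W\setminus\val{e'}$ if $e$ is a box. The current value of a diamond is $\langle\FD\rangle U_e$ or $\langle\PD\rangle U_e$, according to its colour. The current value of a box is the complement of that set. This is a definition by recursion on expressions, and it gives $\val{\neg A}=W\setminus\val A$.

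\begin{lemma}\label{lm:mono}
If points are deleted from $X'$ or $Y'$ during stage $i$, then the argument of a modal expression of alternation $i$ can only shrink.
\end{lemma}
\begin{proof}
A box inside a diamond has smaller alternation than the diamond, and likewise with the roles exchanged. So $U_e$ is obtained from sets fixed before stage $i$ by unions, intersections, $\langle\FD\rangle$ and $\langle\PD\rangle$. The last two operations are monotone in $U$, $X'$ and $Y'$.
\end{proof}

Stage $i$ applies the following deletions for as long as possible, recomputing the current values after each one. Here $e$ ranges over the active expressions of alternation $i$.
\begin{description}
\item[(D1)] If $|\tau|<k$ and $U_e\cap Y'\cap\Acc(\tau)$ is nonempty and has measure less than $\gamma_i$, delete it from $Y'$.
\item[(D2)] If no instance of (D1) applies, $\sigma$ is an inclusion-minimal selection blocking $U_e\cap Y'$, $|\sigma|>t$ and $X'[\sigma]\ne\emptyset$, delete $X'[\sigma]$ from $X'$.
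\item[(D3)] If $x\in U_e\cap X'$ contains no core of a $\beta_i$-cluster contained in $U_e\cap X'$, delete $x$ from $X'$.
\end{description}
Each deletion removes a point, so the stage ends. Let $X_i$ and $Y_i$ be the final sets. The values of all modal expressions of alternation $i$, active or not, are now fixed for good. We write $\pre_i$ and $\post_i$ for the final operators.

\begin{lemma}\label{lm:loss}
$\nu(Y_{i-1}\setminus Y_i)\le\gamma_{i-1}/4$ and $\|X_{i-1}\setminus X_i\|\le\beta_{i-1}/4$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:mono}, (D1) is applied at most once for each pair $e,\tau$. So it deletes measure at most $SN\gamma_i=\gamma_{i-1}/4$.

For (D2), fix $e$ and $j$, and let $\mathcal M$ be the family of selections of size $j$ used with $e$ during the stage. We claim that $|\mathcal M|\le q^j$. Otherwise, choose $\tau$ maximising $q^{|\tau|}|\mathcal M[\tau]|$. The maximum exceeds $q^j$, so $|\tau|<j$. By maximality, $\mathcal M[\tau]$ satisfies the hypothesis of Lemma~\ref{lm:spread}.

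Consider the moment at which the last member of $\mathcal M[\tau]$ is used. By Lemma~\ref{lm:mono}, all members of $\mathcal M[\tau]$ block $U_e\cap Y'$ at that moment. So $U_e\cap Y'\cap\Acc(\tau)$ has measure at most $\varepsilon<\gamma_i$. As (D1) does not apply, this set is empty. Thus $\tau$ blocks $U_e\cap Y'$, which contradicts the minimality of the last member. This proves the claim. By Lemma~\ref{lm:weight}(1), the points deleted by (D2) for $e$ have weight at most
\[
\sum_{j>t}q^jq^{-2j}\le q^{-t}\le\beta_i .
\]

For (D3), let $D$ be the set of all points deleted by this rule for $e$. If $\|D\|\ge\beta_i$, then $D$ contains a $\beta_i$-cluster $C$. Let $x$ be the first point of $C$ to be deleted. Just before that deletion we have $C\subseteq X'$. We also have $C\subseteq U_e$, because each point of $C$ lies in $U_e$ when it is deleted and $U_e$ only shrinks. Since $x$ contains the core of $C$, the rule did not apply to $x$. This contradiction shows that $\|D\|<\beta_i$.

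The total weight deleted from $X'$ is therefore at most $2S\beta_i=\beta_{i-1}/4$.
\end{proof}

Put $X^*=X_d$. Summing the bounds of Lemma~\ref{lm:loss} gives $\|X_i\setminus X^*\|\le\beta_i/2$. Taking $i=0$ shows that $X^*\neq\emptyset$. By Lemma~\ref{lm:weight}(4),
\begin{equation}\label{eq:half}
X^*\text{ contains at least half of every $\beta_i$-cluster contained in }X_i .
\end{equation}

\subsection{A relation for each inference}

Let $I$ be an inference of the derivation and let $x\in X^*$. For each expression $e$ active in $I$, of alternation $i$ say, we choose up to two subsets of $x$.
\begin{itemize}
\item If $x\in U_e$, we choose a core of a $\beta_i$-cluster contained in $U_e\cap X_i$.
\item If $x\notin\pre_i(U_e)$, we choose a selection of size at most $t$ that blocks $U_e\cap Y_i$.
\end{itemize}
These subsets exist because no deletion applied at the end of stage $i$. Let $\kappa_I(x)$ be the union of the chosen sets. Then $\kappa_I(x)\subseteq x$ and $|\kappa_I(x)|\le2ct$.

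We make one last deletion from $Y_d$. Take $I$, $e$ and $i$ as above, and a core $\tau$ of a $\beta_i$-cluster contained in $U_e\cap X_i$. Fix one such cluster $C$. The selections $\tau\cup\kappa_I(x)$, indexed by $x\in C\cap X^*$, have size at most $(2c+1)t<k$, and each is a subset of its index $x$. By (\ref{eq:half}) and the definition of a cluster, they satisfy the hypothesis of Lemma~\ref{lm:spread}. Delete the placements that accept $\tau$ but none of these selections.

Do this for all $I$, $e$ and $\tau$, and let $Y^*$ be what remains. By (\ref{eq:eps}), the measure deleted is at most $SN\varepsilon\le\gamma_d/4$. Together with Lemma~\ref{lm:loss}, this gives $\nu(Y_i\setminus Y^*)\le\gamma_i/2$. Hence, for $0\le i\le d$,
\begin{equation}\label{eq:meet}
\text{every subset of $Y_i$ of measure at least $\gamma_i$ meets }Y^* .
\end{equation}
In particular $Y^*\ne\emptyset$. Let $W^*=X^*\cup Y^*\cup Z$ and
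\[
E_I=\{(x,y)\in X^*\times Y^*:y\text{ accepts }\kappa_I(x)\}.
\]

\begin{lemma}\label{lm:local}
Let $e$ be active in $I$, with alternation $i$ and argument $U$.
\begin{enumerate}
\item For $x\in X^*$, we have $x\in\pre_i(U)$ iff $xE_Iy$ for some $y\in U$.
\item For $y\in Y^*$, we have $y\in\post_i(U)$ iff $xE_Iy$ for some $x\in U$.
\item $U$ meets $X_i$ iff it meets $X^*$, and $U$ meets $Y_i$ iff it meets $Y^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $x\notin\pre_i(U)$, then $\kappa_I(x)$ contains a selection blocking $U\cap Y_i$. So no $y\in U\cap Y^*$ accepts $\kappa_I(x)$. If $x\in\pre_i(U)$, then $U\cap Y_i\cap\Acc(\kappa_I(x))$ is nonempty, since $|\kappa_I(x)|<k$. By (D1) it has measure at least $\gamma_i$, so it meets $Y^*$ by (\ref{eq:meet}).

(2) If $x\in U$ and $xE_Iy$, then $y$ accepts the core chosen for $x$ and $e$. So $y\in\post_i(U)$. Conversely, let $y\in Y^*$ accept a core $\tau$ of a $\beta_i$-cluster contained in $U\cap X_i$. Since $y$ survived the last deletion, it accepts $\tau\cup\kappa_I(x)$ for some $x\in U\cap X^*$.

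(3) If $U\cap X_i$ is nonempty, it contains a $\beta_i$-cluster by (D3), and (\ref{eq:half}) applies. If $U\cap Y_i$ is nonempty, it has measure at least $\gamma_i$ by (D1) with $\tau=\emptyset$, and (\ref{eq:meet}) applies.
\end{proof}

\begin{lemma}\label{lm:sound}
Every sequent $\Gamma$ of the derivation satisfies $W^*\subseteq\val\Gamma$.
\end{lemma}
\begin{proof}
By induction along the derivation. For an inference $I$, take the frame $\mathcal F(X^*,Y^*,E_I)$. Interpret each metavariable of the schema by the value of its instance, restricted to $W^*$.

We claim that every subexpression of the schema is true exactly at those points of $W^*$ that lie in the value of its instance. The claim is proved by induction on the subexpression, and the Boolean cases are immediate. In the modal case the instance is active in $I$. Lemma~\ref{lm:local}(1) and (2) account for the edges in $E_I$ and $E_I^{-1}$. Loops contribute $U\cap W^*$ on both sides. The other edges of $R_0$ form a union of products of the three sorts of worlds, so Lemma~\ref{lm:local}(3) accounts for them.

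By the claim and the induction hypothesis, the premises are true at all worlds. By soundness, so is the conclusion.
\end{proof}

\begin{lemma}\label{lm:false}
$X\subseteq\val H$.
\end{lemma}
\begin{proof}
The modal subformulae of $H$ have alternation $1$, and their arguments are subsets of $Y$. The relation $R_0$ has no edge from $X$ to $Y$. So their values on $X$ are determined by $\pre_1$. By (\ref{eq:meet}) with $i=0$, any prescribed values on at most $k$ pigeons are taken by some placement in $Y_1$.

Let $x\in X$. Every proper subset of $x$ is accepted by some member of $Y_1$, so $x\in\val{\FD g}$.

The argument of $\FB P_v$ is $\{y:y(v)=0\}$. If $v\in x$, then $\{v\}$ blocks it. If $v\notin x$, then every proper subset of $x$ is accepted by some $y\in Y_1$ with $y(v)=0$. Thus $x\in\val{\FB P_v}$ iff $v\in x$.

Finally, $\{u,v\}$ blocks the argument of $\FB P_{uv}$. So $x\in\val{\FB P_{uv}}$ whenever $u,v\in x$. Hence $x$ lies in the value of every conjunct of $H$.
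\end{proof}

\begin{theorem}\label{thm:lower}
Let a schematic calculus be sound for some pattern, with at most $c\ge1$ active expressions in each inference. For all sufficiently large $k$ and all $d\ge1$, every derivation of $\theta_k$ whose sequents have alternation at most $d$ has length greater than
\[
\frac1{8c}\,k^{7t/d},\qquad\text{where }t=\Bigl\lfloor\frac{k-1}{2c+1}\Bigr\rfloor .
\]
\end{theorem}
\begin{proof}
Otherwise (\ref{eq:short}) holds. Then $X^*\subseteq\val{\neg H}$ by Lemma~\ref{lm:sound}, and $X^*\subseteq\val H$ by Lemma~\ref{lm:false}. But $X^*$ is nonempty.
\end{proof}

A Hilbert system written in negation normal form is a schematic calculus. The usual systems for $\mathit{KB}$ and $\mathit{KTB}$ are sound for the pattern $\{\mathit{back},\mathit{loop}\}$, so the theorem applies to them.

\section{Path axioms and Scott-Lemmon axioms}\label{sec:ext}

If the axioms $\Ax$ are valid in all frames of a pattern, then $\SKt\Ax$ is sound for that pattern. We now show that, for the two classes of axioms, such a pattern exists whenever Theorem~\ref{thm:upper}(2) does not apply.

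\begin{lemma}\label{lm:path}
Let $\Ax$ be a set of path axioms such that $\Kt+\Ax$ does not prove $\FD\PD\FD p\to\FD p$. Then $\Ax$ is valid in all frames of some pattern.
\end{lemma}
\begin{proof}
Let $w^{-1}$ be the word $w$ reversed and with its colours exchanged. The axioms $w\,p\to\PD p$ and $w^{-1}p\to\FD p$ are equivalent~\cite[Section 6]{GPT}. So we may assume that every axiom in $\Ax$ has conclusion $\FD p$.

Let $\mathcal L$ be the set of words $w$ for which $w\,p\to\FD p$ is provable. It contains $\FD$ but not $\FD\PD\FD$. It is closed under \emph{replacing} a letter $\FD$ by a word $w\in\mathcal L$, or a letter $\PD$ by $w^{-1}$. It is also closed under \emph{folding} a factor $\FD\PD\FD$ to $\FD$, or a factor $\PD\FD\PD$ to $\PD$. This is because $\FD p\to\FD\PD\FD p$ and its mirror image are theorems of $\Kt$.

Let the pattern contain $\mathit{loop}$, $\mathit{back}$, $\mathit{left}$ and $\mathit{right}$ exactly when $\mathcal L$ contains the empty word, $\PD$, $\FD\PD$ and $\PD\FD$, respectively. It does not contain $\mathit{hub}$.

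Consider a frame $\mathcal F(X',Y',E)$. Path axioms are preserved by induced subframes. We may therefore add a point to each side, joined by $E$ to the whole of the other side. Now any two points of $X'$ have a common $E$-successor, and any two points of $Y'$ have a common $E$-predecessor.

Let $R'$ relate $a$ to $b$ if some $E$-walk from $a$ to $b$ has its label in $\mathcal L$. Closure under replacement shows that $R'$ validates $\Ax$. We check that $R'$ is the relation of the frame.
\begin{itemize}
\item A walk from $X'$ to $Y'$ has label $(\FD\PD)^n\FD$. For $n\ge1$ this folds to $\FD\PD\FD$, so it is not in $\mathcal L$. These walks therefore contribute exactly $E$.
\item A walk from $Y'$ to $X'$ has label $(\PD\FD)^n\PD$. If this is in $\mathcal L$ with $n\ge1$, then folding gives $\PD\FD\PD\in\mathcal L$ and $\PD\in\mathcal L$. Replacement in the latter word gives $\FD\PD\FD\in\mathcal L$, which is false. So these walks contribute $E^{-1}$ if $\PD\in\mathcal L$, and nothing otherwise.
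\item A nonempty walk from $X'$ to $X'$ has a label that folds to $\FD\PD$. These walks contribute $X'\times X'$ if $\FD\PD\in\mathcal L$, and nothing otherwise. The case of $Y'$ is symmetric.
\item Empty walks contribute the identity exactly when the pattern contains $\mathit{loop}$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lm:sl}
Lemma~\ref{lm:path} also holds when $\Ax$ consists of one Scott-Lemmon axiom $\PD^h\FD^jp\to\FD^i\PD^lp$.
\end{lemma}
\begin{proof}
If $i+l\ge2$, use the pattern $\{\mathit{hub}\}$. In its frames, any two worlds are joined by a walk with any given label of length at least two. If $i+l=1$, the axiom is a path axiom.

Let $i+l=0$. If $h\ge2$ or $j\ge2$, use the empty pattern, whose frames have no walk labelled $\PD^h\FD^j$. The case $h=j=0$ is trivial. The remaining axioms are $\PD p\to p$, $\FD p\to p$ and $\PD\FD p\to p$. The first two are equivalent and imply the third. The third implies $\FD\PD\FD p\to\FD p$, so these cases are excluded.
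\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Ax$ be a finite, possibly empty, set of path axioms, or a single Scott-Lemmon axiom. Let $\ell(k,d)$ be the least length of an $\SKt\Ax$-derivation of $\theta_k$ whose cut formulae have alternation at most $d$. There is a constant $d_0$ such that, for all sufficiently large $k$:
\begin{enumerate}
\item if $\Kt+\Ax$ proves $\FD\PD\FD p\to\FD p$, then $\ell(k,d_0)\le k^{O(1)}$;
\item otherwise $\ell(k,d)=k^{\Theta(k/d)}$ for all $d_0\le d\le k$.
\end{enumerate}
The constants depend only on $\Ax$.
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. In case (2), the calculus is sound for a pattern by Lemma~\ref{lm:path} or~\ref{lm:sl}. Lemma~\ref{lm:cuts} and Theorem~\ref{thm:lower} give $\ell(k,d)>k^{7t/(d+1)}/(8c)$. For $1\le d\le k$ and large $k$, this is $k^{\Omega(k/d)}$.
\end{proof}

Case (2) includes $\Kt$, the tense extensions of $T$, $K4$, $S4$, $\mathit{KB}$, $\mathit{KTB}$ and $K5$, and $\Kt$ with the confluence axiom. Case (1) includes the tense extensions of $K45$ and $S5$, and $\Kt$ with the axiom of uniqueness $\FD p\to\FB p$.

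\section{Derivations with unrestricted cuts}\label{sec:free}

A proof system is \emph{polynomially bounded} if every valid formula has a proof of polynomial size~\cite{CR}. Suppose that classical extended Frege is polynomially bounded. Then every tautology with $s$ distinct subformulae has a proof of size $s^{O(1)}$ in the sense of Section~\ref{sec:upper}. To obtain it, name each subformula by a new atom and prove in extended Frege that the defining equivalences imply the atom naming the tautology. Then substitute the definitions for all new atoms and extension atoms.

\begin{theorem}\label{thm:barrier}
Suppose that $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ and that classical extended Frege is polynomially bounded. Then every theorem $A$ of $\Kt$ has an $\SKt$-derivation whose length is polynomial in the size of $A$.
\end{theorem}
\begin{proof}
Let $\vec D=D_1,\dots,D_n$ list the subformulae of $A$ and their negations. A \emph{type} is an assignment of truth values to these formulae that respects negation, $\land$ and $\lor$. Let $\mathit{Succ}(a,b)$ be the propositional formula stating that $b(B)\le a(\FD B)$ and $a(B)\le b(\PD B)$ for all diamonds in the list. If $a(\FD B)=1$, a \emph{witness} for it is a type $b$ with $\mathit{Succ}(a,b)$ and $b(B)=1$. Witnesses for $\PD B$ are defined using $\mathit{Succ}(b,a)$.

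Let $\mathcal T_0$ be the set of all types. Let $\mathcal T_{i+1}$ consist of those members of $\mathcal T_i$ whose true diamonds all have witnesses in $\mathcal T_i$. Let $h$ be the modal depth of $A$. Every $a\in\mathcal T_h$ makes $A$ true. Indeed, attaching witnesses repeatedly to $a$ gives a tree model whose nodes at distance $j$ from the root have types in $\mathcal T_{h-j}$. By induction on formulae, truth at such a node agrees with its type on the listed formulae of modal depth at most $h-j$, and $A$ is valid.

For $i\le h$, membership in $\mathcal T_i$ and the existence of witnesses in $\mathcal T_i$ are decidable in polynomial space, by recursion on $i$. By the first assumption they are expressed by propositional formulae with polynomially many distinct subformulae. Let $C_i$ express membership in $\mathcal T_i$. By the second assumption, all tautologies used below have proofs of polynomial size.

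We prove $C_i(\vec D)$ for $i=0,\dots,h$ in turn. The formula $C_0(\vec D)$ is an instance of a tautology. Suppose that $C_i(\vec D)$ has been proved, and take a diamond $\FD B$ in the list. Let $f(a)$ express that $a$ is a type with $a(\FD B)=1$ and no witness for it in $\mathcal T_i$. Apply Lemma~\ref{lm:elect} to $G=f(\vec D)$, using $n$ lists of length one, and put $D'_l=\PD(G^*\land D_l)$. By uniformity and induction on the subformulae $f'$ of $f$, we prove
\[
\PD G^*\to\bigl(\PD(G^*\land f'(\vec D))\leftrightarrow f'(\vec D')\bigr).
\]
Since $G^*\to f(\vec D)$, this gives $\PD G^*\to f(\vec D')$. Instances of the theorems $\PD r\land p\to\PD(r\land\FD p)$ and $\PD(r\land p)\to\PD p$ give $\PD G^*\to\mathit{Succ}(\vec D',\vec D)$.

By the choice of $f$, the formula $f(a)\land\mathit{Succ}(a,b)\land C_i(b)\to\neg b(B)$ is a tautology. So we obtain $\PD G^*\to\neg B$, and hence $G^*\to\FB\neg B$. As $G^*$ also implies $\FD B$, we have $\neg G^*$. Lemma~\ref{lm:elect}(3) now gives $\neg f(\vec D)$.

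Black diamonds are treated by the same argument with the colours exchanged. The resulting formulae, together with $C_i(\vec D)$, tautologically imply $C_{i+1}(\vec D)$. Finally $C_h(\vec D)$ tautologically implies $A$. The whole proof has polynomial size, and Lemma~\ref{lm:hilbert} turns it into a derivation.
\end{proof}

\section{Conclusion and related work}\label{sec:related}

Display postulates add no modal theorems to $K$, but together with cut they can shorten the derivations of such theorems exponentially. For the formulae $\theta_k$ we have determined this gain, up to a constant factor in the exponent, as a function of the alternation of cut formulae. One consequence concerns proof search in the calculi of Theorem~\ref{thm:main}(2). A procedure whose cut formulae have alternation bounded by any function of the modal depth of the input needs $k^{\Omega(k)}$ inferences on $\theta_k$, although $k^{O(1)}$ inferences suffice.

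\paragraph{\em Related work.}
The closest results are the lower bounds of Hrube\v s~\cite{Hrubes07,Hrubes09} and their extension by Je\v r\'abek~\cite{Jerabek} to transitive logics of infinite branching; see~\cite{Tab} for a survey. They need no restriction on the formulae in a proof, but they do not cover converse modalities. We know of no earlier superpolynomial lower bound for $\Kt$ or $\mathit{KB}$ that allows cuts on formulae of unrestricted Boolean complexity with nested converse modalities. The formula $\theta_k$ is a variant of the clique-colouring formula of Hrube\v s, in which boxed formulae name the clique.

The polynomial end of our upper bound should be regarded as a version of Je\v r\'abek's simulation of substitution over $\mathit{KB}$~\cite{Jerabek}. The construction in Lemma~\ref{lm:elect} is essentially the ruling set algorithm of distributed computing~\cite{AGLP}. Theorem~\ref{thm:barrier} is modelled on a result of Beyersdorff, Bonacina, Chew and Pich for quantified Boolean formulae~\cite{BBCP}.

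The lower bound adapts the approximation method for monotone circuits~\cite{AB,Razborov}. Lemma~\ref{lm:spread} is a robust sunflower lemma, and its proof by Janson's inequality follows Rossman~\cite{Rossman}. Clusters are spread families~\cite{ALWZ}, extracted as in spread approximations~\cite{KZ}. Related decompositions are used in lifting theorems~\cite{GGKS,LMMPZ}, including one for the clique-colouring problem~\cite{dRV}. Assigning values that are correct for one inference at a time is familiar from bounded-depth Frege lower bounds~\cite{KPW}. What is new here is the simultaneous approximation of a modality and its converse, where the arguments of each depend on the values of the other. Lemma~\ref{lm:loss} does this while lowering the threshold $\beta_i$ by only a factor $8S$ for each alternation, which is what makes the trade-off tight.

\paragraph{\em Future work.}
The formulae $G^*$ have few distinct subformulae, but they are exponentially long when written out. We do not know whether $\theta_k$ has derivations with polynomially many symbols, and Theorem~\ref{thm:barrier} does not address that measure. It also remains open whether the dichotomy extends to arbitrary finite sets of Scott-Lemmon axioms, or to all linear structural rules.

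\end{document}
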